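# Sharp Complexity of Corrected Samplers for Discrete Flow Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete flow models generate data by simulating a continuous-time Markov chain on $\mathcal S^D$, at a cost measured in calls to a posterior network. For total variation error $\epsilon$, Wan et al. (2026) bound the cost of their location-corrected sampler by $\tilde O(D^2|\mathcal S|/\epsilon^2)$ in general and by $\tilde O(D^{3/2}|\mathcal S|^{1/2}/\epsilon)$ for time-independent posteriors. We prove that the same sampler needs only $\tilde O(D\sqrt{\log|\mathcal S|}/\epsilon)$ steps, for every product source and every data distribution. At fixed accuracy, this is sharp up to powers of $\log D$ whenever $\log|\mathcal S|\le D$. For arbitrary source–data couplings, the sharp exponent of $D$ is $3/2$. We then introduce a *squeezed sampler*. For every coupling it uses at most $D+O(\sqrt{DL}+L^2)$ calls, where $L\asymp\log(D/\epsilon)$, and the leading constant $1$ is optimal. In expectation, the leading term drops to the Hamming transport cost of the coupling. The error caused by a learned posterior is controlled by the excess training loss alone.

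## 1 Introduction

Discrete flow models (Campbell et al., 2024; Gat et al., 2024) transport a source distribution to the data along a prescribed probability path. Unlike discrete diffusion models, they allow any source and any coupling between source and data. Their sampling cost is less well understood. Uniformization (Chen & Ying, 2024; Wan et al., 2025) has no discretization error, but makes a random number of calls of order $D\log(D/\epsilon)$. Wan et al. (2026) proposed a location-corrected sampler, which evaluates the network again after the first jump of each step. Their main result, Theorem 4, depends on a time-Lipschitz constant of the posterior. Even when that constant vanishes, the resulting complexity is superlinear in $D$ and polynomial in $|\mathcal S|$.

This paper determines how the cost of that sampler grows with $D$ and $|\mathcal S|$, and then modifies the sampler to reach the optimal number of calls. Two estimates drive the analysis. First, the time derivative of the log-posterior is a difference of conditional expectations of a centered binomial variable, so it is typically of order $\sqrt D$ for every coupling. Second, for product sources, the total squared change of the posterior over all jumps is bounded by an entropy.

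**Contribution.** We obtain three results.

1. For product sources, the location-corrected sampler needs $\tilde O(D\sqrt{\log|\mathcal S|}/\epsilon)$ steps, with no regularity assumption (Theorem 1). For arbitrary couplings, it needs $\tilde O(D^{3/2}/\sqrt\epsilon+D/\epsilon)$ steps (Theorem 2).
2. We prove lower bounds valid for every time grid (Theorem 3). At fixed small accuracy and up to powers of $\log D$, the $J$-stage sampler has worst-case complexity $D\min\{\log|\mathcal S|,D\}^{1/J}$ for product sources and $D^{1+1/J}$ for arbitrary couplings.
3. The squeezed sampler has a deterministic budget of $D+\tilde O(\sqrt D)$ calls. With the exact posterior it makes $\mathbb E\,d_H(X_0,X_1)+\tilde O(\sqrt D)$ calls on average, where $d_H$ is the Hamming distance (Theorem 4). The accuracy enters only through logarithms in the remainder.

Table 1 compares the bounds. Notation and proofs are in the Appendix.

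## 2 Discrete Flow Models with General Couplings

Let $(X_0,X_1)\sim\pi$ be a coupling of a source $p_0$ and a data distribution $p_1$ on $\mathcal S^D$. Let $U_1,\dots,U_D$ be independent uniform variables on $[0,1]$, independent of $(X_0,X_1)$. The mixture path sets $X_t^d=X_1^d$ if $U_d\le t$ and $X_t^d=X_0^d$ otherwise. Other schedules $\kappa_t$ reduce to this one by a change of time.

We say the model has a *product source* if $p_0$ is a product measure and $X_0$ is independent of $X_1$. This is the setting of Wan et al. (2026), and it includes masked and uniform sources. Put
$$n=d_H(X_0,X_1),\qquad W=\mathbb E\,n,$$
and let $N\in[D]$ be a known almost sure bound on $n$. The choice $N=D$ is always valid.

The law $p_t$ of $X_t$ has the same support $\mathcal X$ for all $t\in(0,1)$. One *call* at $(t,x)$ returns all the posteriors $p^d_{1|t}(z|x)=\mathbb P(X_1^d=z\mid X_t=x)$. Off the support it may return arbitrary probability vectors. For a move $i=(d,z)$, let $x[i]$ be $x$ with coordinate $d$ set to $z$. Define
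$$\mu_t(x,i)=p^d_{1|t}(z|x)\mathbf 1\{z\ne x^d\},\qquad w_t(x)=\big(\sqrt{\mu_t(x,i)}\big)_i .$$
The *idealized process* $Y$ has off-diagonal rates $Q_t(x,x[i])=\mu_t(x,i)/(1-t)$. We run it on $[\delta,1-\delta]$ from $Y_\delta\sim p_\delta$. Its outgoing and incoming rates are
$$\lambda_t(x)=\sum_{y\ne x}Q_t(x,y),\qquad \beta_t(x)=\sum_{y\ne x}\frac{p_t(y)Q_t(y,x)}{p_t(x)} .$$
Finally, let $a_t=d_H(X_0,X_t)$, $b_t=n-a_t$, and
$$\sigma_t=\frac{a_t}{t}-\frac{b_t}{1-t}=\frac{a_t-nt}{t(1-t)},\qquad \bar\sigma_t(x)=\mathbb E[\sigma_t\mid X_t=x].$$

**Proposition 1 (Rates).** We have $Y_t\sim p_t$, and for $x\in\mathcal X$,
$$\lambda_t(x)=\frac{\mathbb E[b_t\mid X_t=x]}{1-t}\le\frac N{1-t},\qquad \beta_t(x)=\frac{\mathbb E[a_t\mid X_t=x]}{t}\le\frac Nt .$$
Hence $\beta_t-\lambda_t=\bar\sigma_t$, $\lambda_t\le N+|\bar\sigma_t|$ and $\mathbb E\lambda_t(Y_t)=W$.

The statement about marginals is standard (Gat et al., 2024). The link between the number of jumps and the Hamming cost is due to Haxholli et al. (2024).

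**Remark 1.** The posterior $p_{1|t}$ is in general not a transition kernel of $Y$. For example, let $D=1$ and let $X_0,X_1$ be independent and uniform. Then $Y$ resamples its state at rate one, so $Y_1$ depends on $Y_0$. The martingale arguments used for discrete diffusion therefore do not apply directly.

## 3 Location-Corrected Samplers

### 3.1 Algorithm

Fix $J\ge1$ and a grid $0=t_0<\dots<t_K<1$. The *$J$-stage sampler* starts from $p_0$. In each step it makes a call at the left endpoint and after each of the first $J-1$ jumps. If the latest call was at $(r,y)$ and the current state is $x$, then move $i=(d,z)$ occurs at time $s$ with rate
$$\frac{\mu_r(y,i)}{1-s}\,\mathbf 1\{x^d=y^d\}.\tag{1}$$
After the last call of a step, the coordinates are updated in parallel. The cases $J=1$ and $J=2$ are the time-corrected and location-corrected samplers of Wan et al. (2026), who also suggest general $J$. We write $\hat p^{(J)}$ for the output law under the exact posterior.

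### 3.2 Non-Asymptotic Error Bounds

For $\delta\in(0,1/4]$ and $K\ge2$, we use the grid
$$\log\frac{t_k}{1-t_k}=-\ell+(k-1)h\quad(1\le k\le K),\qquad \ell=\log\frac{1-\delta}{\delta},\quad h=\frac{2\ell}{K-1}.\tag{2}$$
Thus $t_1=\delta$ and $t_K=1-\delta$. Let $\bar H=D^{-1}\sum_dH(X_1^d)\le\log|\mathcal S|$.

**Theorem 1 (Product sources).** For every product source and every data distribution, if $Dh\le1$, then
$$\mathrm{TV}(p_1,\hat p^{(J)})\le 3D\delta+C\Big(Dh+\sqrt{(\ell+\bar H)(Dh)^J}\Big).$$

**Theorem 2 (Arbitrary couplings).** For every coupling,
$$\mathrm{TV}(p_1,\hat p^{(J)})\le 3N\delta+2h\sqrt{NW}+N\ell\,(Nh)^J .$$

For a learned posterior satisfying Assumption 1 of Wan et al. (2026), their estimation error is added to either bound, by the triangle and Pinsker inequalities.

### 3.3 Choosing the Number of Steps

For product sources, take $\delta=\epsilon/(12D)$. Theorem 1 gives error at most $\epsilon$ with
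$$K=O\Big(D\ell\Big[\epsilon^{-1}+\big((\ell+\log|\mathcal S|)/\epsilon^2\big)^{1/J}\Big]\Big).$$
For $J=2$ this is $O(D\ell\sqrt{\ell+\log|\mathcal S|}/\epsilon)$. For arbitrary couplings, take $\delta=\epsilon/(12N)$. Theorem 2 then gives $K=O\big(N\ell[\epsilon^{-1}+(N\ell/\epsilon)^{1/J}]\big)$.

### 3.4 Lower Bounds

The next result concerns the output law itself, rather than a path measure.

**Theorem 3 (Lower bounds).** For each $J$ there is $c_J>0$ such that the following holds for all $D\ge J+1$ and every grid with $K$ steps.

(a) For every $m\in[D]$, there is a data distribution with a masked source and $|\mathcal S|=2^m+1$ such that
$$\mathrm{TV}(p_1,\hat p^{(J)})\ge c_J\min\{1,\,m(D/K)^J\}.$$

(b) There is a coupling with $|\mathcal S|=5$ such that
$$\mathrm{TV}(p_1,\hat p^{(J)})\ge c_J\min\{1,\,D(D/K)^J\}.$$

Theorems 1–3 give the sharp complexities stated in the introduction, for $|\mathcal S|\ge3$ and $|\mathcal S|\ge5$ respectively. For arbitrary couplings and $J=2$, the rate $D^{3/2}/\sqrt\epsilon$ is sharp up to logarithms throughout $1/D\le\epsilon<c_2$.

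## 4 Squeezed Sampler

The samplers above need many more steps than jumps, because they must avoid crowded steps and because they freeze the time variable. We remove the first problem by making a call after every jump. For the second, we surround the latest posterior by a slowly widening envelope. Proposed jumps below the lower envelope are accepted without a call, and only those between the two envelopes are checked.

This combines thinning (Lewis & Shedler, 1979) with the classical squeeze principle (Devroye, 1986). What is new is an explicit envelope that works for every coupling, even when it is centered at a learned posterior.

### 4.1 Algorithm

Given $\epsilon\in(0,1]$, set
$$\delta=\frac{\epsilon}{10N^2},\qquad L=10\log\frac1\delta,\qquad \rho=\sqrt{NL}+L^2,$$
$$g(t)=3\sqrt{\frac{NL}{t(1-t)}}+\frac{2L}{t(1-t)},\qquad G(r,s)=\int_r^sg(t)\,dt .$$
Let $\hat\mu$ and $\hat w$ be defined from a learned posterior in the same way as $\mu$ and $w$. Whenever $\sum_i\hat\mu_t(x,i)>N$, rescale $\hat\mu_t(x,\cdot)$ to have sum $N$.

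**Algorithm 1 (Squeezed sampler).** Draw $V$ uniformly from $(0,1)$. The *checkpoints* are the times $r\in[\delta,1-\delta]$ with $G(\delta,r)-V\in\{0,1,2,\dots\}$. Start at the first checkpoint $r=r_0$ with $x\sim p_0$, and repeat the following.

1. Make a call at $(r,x)$. Let $r^+$ be the next checkpoint after $r$, or $1-\delta$ if there is none.
2. Generate proposals $(s,i)$, $s\in(r,r^+)$, in time order from a Poisson process with intensity $\hat\mu_r(x,i)e^{G(r,s)}/(1-s)$. For each proposal, draw a uniform $u\in[0,1]$.
   - If $u\le e^{-2G(r,s)}$, accept without a call.
   - Otherwise perform a *check*: make a call at $(s,x)$, and accept if $u\,\hat\mu_r(x,i)e^{G(r,s)}\le\hat\mu_s(x,i)$.
3. At the first acceptance, set $(r,x)\leftarrow(s,x[i])$. If there is none, set $r\leftarrow r^+$.

Return $x$ when $r=1-\delta$, or when one more call would exceed the budget $B=N+300\rho$.

### 4.2 Non-Asymptotic Error Bound

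**Assumption 1 (Estimation error).**
$$\int_\delta^{1-\delta}\mathbb E\|\hat w_t(X_t)-w_t(X_t)\|^2\,\frac{dt}{1-t}\le\varepsilon_{\rm Est}^2 .$$

Since $(\sqrt a-\sqrt b)^2\le D_F(a\|b)$, the left side is at most
$$\int_\delta^{1-\delta}\mathbb E\sum_{y\ne X_t}D_F\big(Q_t(X_t,y)\,\|\,\hat Q_t(X_t,y)\big)\,dt,$$
the excess of the usual Bregman training loss. The rescaling above cannot increase the left side, because it projects $\hat w$ onto a ball containing $w$.

**Theorem 4 (Squeezed sampler).** For every coupling and every vocabulary, under Assumption 1, the output law $\hat p$ of Algorithm 1 satisfies
$$\mathrm{TV}(p_1,\hat p)\le C(\epsilon+\varepsilon_{\rm Est}).$$
The number of calls is always at most $N+300\rho$. Its expectation is at most $W+C\rho+CN\varepsilon_{\rm Est}$.

The algorithm does not need to know $W$. None of the bounds depends on $|\mathcal S|$, and $D$ enters only through $N$. The next proposition is the MDS-code argument of Chen, Cong & Li (2025), with the constant tracked.

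**Proposition 2 (Optimal leading constant).** For each $N\le D$, there is a vocabulary of size at most $4N^2+1$ with the following property. Any algorithm that makes at most $B$ calls to the exact posterior, and has error at most $\epsilon$ for all couplings with $n\le N$, has $B\ge(1-\epsilon)N-1$.

Consequently, if $\epsilon\to0$ and $\log(1/\epsilon)=o(\sqrt N)$, the minimax number of calls over all vocabularies and couplings is $(1+o(1))N$.

**Table 1.** Calls sufficient for total variation error $\epsilon$ with the exact posterior.

| Sampler | Setting | Calls |
|---|---|---|
| Location-corrected (Wan et al., 2026) | product source | $\tilde O(D^2\lvert\mathcal S\rvert/\epsilon^2)$ |
| Location-corrected (Wan et al., 2026) | time-independent posterior | $\tilde O(D^{3/2}\lvert\mathcal S\rvert^{1/2}/\epsilon)$ |
| Uniformization at rate $N/(1-t)$ | any coupling | $O(N\log(N/\epsilon))$ on average |
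| Location-corrected (Theorem 1) | product source | $\tilde O(D\sqrt{\log\lvert\mathcal S\rvert}/\epsilon)$ |
| Location-corrected (Theorem 2) | any coupling | $\tilde O(N^{3/2}/\sqrt\epsilon+N/\epsilon)$ |
| Squeezed (Theorem 4) | any coupling | $N+O(\rho)$ always, $W+O(\rho)$ on average |

## 5 Related Work

**Discrete flow models.** The closest work is Wan et al. (2026). We keep their samplers and their device of comparing path measures through an auxiliary process. Wan et al. (2025) analyze uniformization. Pham et al. (2026) allow arbitrary couplings, with random-walk bridges in place of the mixture path, and obtain $\tilde O(D^2/\epsilon^2)$ steps for the uniform walk.

**Discrete diffusion models.** For masked sources, the first-hitting sampler uses $D$ calls by exploiting time independence of the posterior (Zheng et al., 2024). Theorem 4 attains this count asymptotically for all couplings. For uniform diffusion, Dmitriev et al. (2026a) reach KL error $\epsilon^2$ in $\tilde O(D/\epsilon^2)$ tau-leaping steps. Chen, Cong & Li (2025), Dmitriev et al. (2026b) and Chen & Wang (2026) replace $D$ by the dual total correlation for specific noising processes. Those bounds are polynomial in $1/\epsilon$ and do not cover general couplings, but they can be smaller than ours for weakly dependent data.

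**Techniques.** Telescoping conditional entropies is a standard tool in these diffusion analyses. Lemma 3 transfers it to flows by comparing fluxes. Lemma 1 is a form of the classical Hellinger-process bound (Jacod & Shiryaev, 2003, Chapter V). Linear codes serve as hard instances in Anari et al. (2024) and Chen, Cong & Li (2025). For continuous diffusion, Chen, Chewi, Daskalakis & Rakhlin (2026) obtain high accuracy through rejection sampling with clipped estimates.

## 6 Conclusion and Future Work

We determined the dependence of the corrected samplers on dimension and vocabulary, up to powers of $\log D$. We also showed that every mixture-path flow can be simulated with one call per jump plus $\tilde O(\sqrt N)$ further calls.

For product sources, the accuracy dependence of the location-corrected sampler remains between $\epsilon^{-1/2}$ and $\epsilon^{-1}$. We do not know whether the remainder $\sqrt{NL}$ in Theorem 4 is necessary. Our constants are not optimized, and we have not tested the squeezed sampler empirically.

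# Appendix

## A Notation and Standard Facts

We write $[D]=\{1,\dots,D\}$, $H$ for entropy, $\|\cdot\|$ for the Euclidean norm, and $D_F(a\|b)=a\log(a/b)-a+b$. A dot denotes a time derivative at a fixed state. The letter $C$ denotes absolute constants, and $\tilde O$ hides powers of $\log(D/\epsilon)$, as well as powers of $\log|\mathcal S|$ in results quoted from other papers.

We use four facts (Brémaud, 1981; Boucheron et al., 2013). All time intervals are compact.

- **Girsanov.** Suppose two finite-state jump processes have the same initial law and bounded predictable rates $q,q'$ with $q\le4q'$. Then their path laws satisfy $\mathrm{KL}(P\|P')=\mathbb E_P\int\sum_iD_F(q_s(i)\|q'_s(i))\,ds$.
- **Exponential inequality.** If a point process with points $T$ has bounded intensity $\iota$, and $f$ is bounded and predictable, then
$$\mathbb E\exp\Big(\sum_Tf_T-\int(e^{f_s}-1)\iota_s\,ds\Big)\le1.\tag{3}$$
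- **Bernstein.** If $a\sim\mathrm{Bin}(n,t)$, then $\mathbb P\big(|a-nt|>\sqrt{2nt(1-t)L}+2L/3\big)\le2e^{-L}$.
- **Efron–Stein.** If $Z$ is a function of independent variables and $Z_{-d}$ does not depend on the $d$-th one, then $\operatorname{Var}Z\le\sum_d\mathbb E(Z-Z_{-d})^2$.

## B Auxiliary Lemmas

**Proof of Proposition 1.** If $x^d\in\{x_0^d,x_1^d\}$ for all $d$, then
$$\omega_t(x_0,x_1,x):=\mathbb P(X_0=x_0,X_1=x_1,X_t=x)=\pi(x_0,x_1)\,t^a(1-t)^b,\tag{4}$$
where $a=d_H(x_0,x)$ and $b=d_H(x,x_1)$. Otherwise $\omega_t=0$. On its support, $\partial_t\log\omega_t=\sigma_t$.

Let $y$ differ from $x$ exactly in coordinate $d$. The flux $p_t(x)Q_t(x,y)$ is the sum of
$$\frac{\omega_t(x_0,x_1,x)}{1-t}=\frac{\omega_t(x_0,x_1,y)}{t}$$
over pairs with $x_0^d=x^d$ and $x_1^d=y^d$. Summing over $y$ gives the formula for $\lambda$, and summing over $x$ gives the formula for $\beta$. Hence $\dot p_t=p_t\bar\sigma_t=p_t(\beta_t-\lambda_t)$, which is the forward equation of $Y$. The last two claims follow from $b_t/(1-t)=n-t\sigma_t$ and $\mathbb E\sigma_t=0$. ∎

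**Lemma 1 (Comparison).** Let $P,\tilde P$ be the path laws of finite-state jump processes with the same initial law and bounded predictable rates $q,\tilde q$. Then $\mathrm{TV}(P,\tilde P)\le4\sqrt{\mathcal H}$, where
$$\mathcal H=\mathbb E_P\int\sum_i\big(\sqrt{q_s(i)}-\sqrt{\tilde q_s(i)}\big)^2ds.$$

*Proof.* Let $P'$ have rates $q'=\max(\tilde q,q/4)$. For $u\ge1/2$ we have $u-1-\log u\le(u-1)^2$, and so $u^2-1-2\log u\le3(u-1)^2$. Taking $u=\sqrt{q'/q}$ gives
$$D_F(q\|q')\le3(\sqrt q-\sqrt{q'})^2\le3(\sqrt q-\sqrt{\tilde q})^2,$$
and this also holds when $q=0$. By the Girsanov formula and Pinsker's inequality, $\mathrm{TV}(P,P')\le\sqrt{3\mathcal H/2}$.

Mark each jump of the $P'$-process with probability $1-\tilde q/q'$. The $\tilde P$-process can be coupled to agree with it until the first marked jump. Thus $\mathrm{TV}(P',\tilde P)\le\mathbb E_{P'}f$, where $f=1-\prod_{\rm jumps}\tilde q/q'\in[0,1]$. Moreover,
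$$\mathbb E_Pf\le\mathbb E_P\int\sum_iq_s(i)\,\mathbf 1\{\tilde q_s(i)<q_s(i)/4\}\,ds\le4\mathcal H .$$
Since $\mathbb E_{P'}f\le\mathbb E_Pf+\mathrm{TV}(P,P')$, we obtain $\mathrm{TV}(P,\tilde P)\le\sqrt{6\mathcal H}+4\mathcal H$. This proves the claim when $\mathcal H\le1/16$. Otherwise the claim is trivial. ∎

Let $\xi_t(x,i)=\partial_t\log\mu_t(x,i)$, with $\xi=0$ where $\mu$ vanishes. The set where $\mu$ vanishes does not depend on $t\in(0,1)$. For the parameters of Section 4.1, define
$$\Phi_t(x)=\sum_i\mu_t(x,i)\big(|\xi_t(x,i)|-g(t)\big)_+^2,\qquad \Psi_t(x)=\big(|\bar\sigma_t(x)|-g(t)\big)_+ .$$

**Lemma 2 (Regularity in time).** For every coupling:

(a) $\mathbb E\|\dot w_t(X_t)\|^2\le NW/(4t(1-t))$ for $t\in(0,1)$.

(b) $\mathbb E\Phi_t(X_t)\le\delta^5$ and $\mathbb E\Psi_t(X_t)\le\delta^5$ for $t\in[\delta,1-\delta]$.

*Proof.* By (4), for $i=(d,z)$ with $\mu_t(x,i)>0$,
$$\xi_t(x,i)=\mathbb E[\sigma_t-\bar\sigma_t(x)\mid X_t=x,\,X_1^d=z].$$
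For any convex $\phi\ge0$, Jensen's inequality therefore gives
$$\mathbb E\sum_i\mu_t(X_t,i)\,\phi(\xi_t(X_t,i))\le\mathbb E\big[b_t\,\phi(\sigma_t-\bar\sigma_t(X_t))\big]\le N\,\mathbb E\,\phi(\sigma_t-\bar\sigma_t(X_t)).$$
Given $n$, the variable $a_t$ is $\mathrm{Bin}(n,t)$.

For (a), take $\phi(v)=v^2$. Then use $\dot w=w\xi/2$ and $\mathbb E(\sigma_t-\bar\sigma_t)^2\le\mathbb E\sigma_t^2=W/(t(1-t))$.

For (b), take $\phi(v)=(|v|-g(t))_+^2$. This function is even and convex, so
$$\mathbb E\phi(\sigma_t-\bar\sigma_t)\le\tfrac12\mathbb E\phi(2\sigma_t)+\tfrac12\mathbb E\phi(2\bar\sigma_t)\le\mathbb E\phi(2\sigma_t).$$
Bernstein's inequality gives $\mathbb P(|\sigma_t|>g(t)/2)\le2\delta^{10}$, and $|\sigma_t|\le N/\delta$ always. Hence $\mathbb E\Phi_t\le8N^3\delta^8$. By Jensen's inequality, also $\mathbb E\Psi_t\le2N\delta^9$. The claim follows from $N\delta\le1/10$. ∎

**Lemma 3 (Regularity in location).** Let $\Gamma_t(x)=\sum_{y\ne x}Q_t(x,y)\|w_t(y)-w_t(x)\|^2$. For a product source,
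$$\int_0^1\mathbb E\,\Gamma_t(X_t)\,dt\le D(\bar H+2).$$

*Proof.* Put $v_t(x)=\big(\sqrt{p^d_{1|t}(z|x)}\big)_{d,z}$ and $\mathcal E(t)=\sum_dH(X_1^d\mid X_t)$. The function $\mathcal E$ is smooth on $(0,1)$ and takes values in $[0,D\bar H]$.

For $s<t$, form $X'_s$ from $X_t$ as follows. Independently for each $d$, keep coordinate $d$ with probability $s/t$, and otherwise resample it from $p_0^d$. Then $(X_1,X_s')$ has the law of $(X_1,X_s)$, and $X_1\to X_t\to X'_s$ is a Markov chain. Hence
$$\mathcal E(s)-\mathcal E(t)=\sum_d\mathbb E\,\mathrm{KL}\big(p^d_{1|t}(\cdot|X_t)\,\big\|\,p^d_{1|s}(\cdot|X_s')\big)\ge\mathbb E\|v_t(X_t)-v_s(X'_s)\|^2 .$$
If $x,y\in\mathcal X$ differ exactly in coordinate $d$, then
$$\mathbb P(X_t=y,X'_s=x)\ge p_t(y)(s/t)^{D-1}(1-s/t)\,p_0^d(x^d).$$
Divide by $t-s$ and let $s\uparrow t$. Summing over all such ordered pairs gives
$$-\dot{\mathcal E}(t)\ge\sum_{x,y}\frac{p_t(y)p_0^d(x^d)}{t}\,\|v_t(y)-v_t(x)\|^2 .$$
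These weights dominate the flux of $Y$, because
$$p_t(x)Q_t(x,y)=p_0^d(x^d)\,\mathbb P\big(X_t^{\setminus d}=x^{\setminus d},\,X_1^d=y^d\big)\le\frac{p_0^d(x^d)\,p_t(y)}t .$$
Also $\|w_t(y)-w_t(x)\|^2\le\|v_t(y)-v_t(x)\|^2+2$, since coordinate $d$ contributes at most $2$. Therefore $\mathbb E\Gamma_t(X_t)\le-\dot{\mathcal E}(t)+2W$. Integrating over $t$ proves the lemma. ∎

**Lemma 4 (Crowded steps).** Throw $D\ge J+1$ balls independently into $K+1$ bins, according to any fixed distribution. Let $n_k$ be the bin counts and $Z=\sum_k(n_k-J)_+$. For $m\in[D]$ and $\theta=m/D$,
$$\mathbb E\frac{\theta Z}{1+\theta Z}\ge c'_J\min\{1,\,m(D/K)^J\},$$
where $c_J'>0$ depends only on $J$.

*Proof.* Let $Z_{-d}$ be computed without ball $d$. Then
$$\sum_d(Z-Z_{-d})^2=\sum_kn_k\mathbf 1\{n_k>J\}\le(J+1)Z,$$
so $\operatorname{Var}Z\le(J+1)\mathbb EZ$. By the Cauchy–Schwarz inequality,
$$\mathbb E\frac{\theta Z}{1+\theta Z}\ge\frac{\theta(\mathbb EZ)^2}{\mathbb E[Z(1+\theta Z)]}\ge\frac{\theta\,\mathbb EZ}{J+2+\theta\,\mathbb EZ}.$$
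Add bins of probability zero until there are $K'=\max(K+1,D)$ bins. The function $\psi(p)=\mathbb E(\mathrm{Bin}(D,p)-J)_+$ is convex, being a Bernstein polynomial of a convex function. Thus
$$\mathbb EZ\ge K'\psi(1/K')\ge K'\,\mathbb P\big(\mathrm{Bin}(D,1/K')=J+1\big)\ge e^{-1}\binom D{J+1}(K')^{-J}.$$
The right side is at least $c''_JD\min(1,D/K)^J$ for some $c''_J>0$. Substituting this bound proves the lemma. ∎

## C Proofs of the Convergence Results

### C.1 Proof of Theorem 1

**Step 0. Removing the endpoints.** For any coupling, the sampler makes no jump on $[0,\delta]$ with probability at least $(1-\delta)^N$. Also, $\mathrm{TV}(p_0,p_\delta)$ and $\mathrm{TV}(p_{1-\delta},p_1)$ are at most $N\delta$. At a total cost of $3N\delta$, we may therefore start the sampler at time $\delta$ from $p_\delta$ and compare it with $Y$. By (2), each of $1/t$, $1/(1-t)$ and $1/(t(1-t))$ has integral at most $h$ over any remaining step.

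**Step 1. Decomposing the error.** Fix a step $k\ge2$. Let $T_1<T_2<\cdots$ be the jump times of $Y$ in this step, let $T_0=t_{k-1}$, and let $M_s$ count the jumps in $(t_{k-1},s]$. Define
$$I_k=\int_{t_{k-1}}^{t_k}\|\dot w_t(Y_t)\|\,dt,\qquad S_k=\sum_{j\ge J}\|w_{T_j}(Y_{T_j})-w_{T_j}(Y_{T_j-})\| .$$
Evaluate the rate (1) along $Y$. For almost every $s$, the latest call is at $r=T_{\min(M_s,J-1)}$. At most $(M_s-J+1)_+$ coordinates differ between $Y_r$ and $Y_s$. The sampler gives these coordinates rate zero, and $Y$ gives each of them rate at most $1/(1-s)$. So the integrand in Lemma 1 is at most
$$\frac{\|w_s(Y_s)-w_r(Y_r)\|^2+(M_s-J+1)_+}{1-s}.$$
Since $\|w_s(Y_s)-w_r(Y_r)\|\le I_k+S_k$,
$$\mathcal H\le h\sum_{k\ge2}\mathbb E\big[2I_k^2+2S_k^2+(M_{t_k}-J+1)_+\big].\tag{5}$$

**Step 2. Bounding the time error.** By the Cauchy–Schwarz inequality and Lemma 2(a),
$$\sum_{k\ge2}\mathbb EI_k^2\le h\int_\delta^{1-\delta}t(1-t)\,\mathbb E\|\dot w_t(Y_t)\|^2dt\le\frac{hNW}4 .\tag{6}$$

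**Step 3. Bounding the location error.** If $\Pi$ is Poisson with mean $Dh\le1$, then for every integer $j\ge0$,
$$\mathbb E(\Pi-j+1)_+^2\le(Dh)^j\sum_{l\ge0}\frac{(l+1)^2}{l!}\le14(Dh)^j .\tag{7}$$
Since $\lambda_t\le D/(1-t)$, the count $M_{t_k}$ is stochastically dominated by $\Pi$. Thus $\mathbb E(M_{t_k}-J+1)_+\le14(Dh)^J$.

Apply the Cauchy–Schwarz inequality to $S_k$ with weights $(j-J+1)^2$, and then replace the sum over jumps by its compensator. This gives
$$\mathbb ES_k^2\le2\int_{t_{k-1}}^{t_k}\mathbb E\big[(M_t-J+2)_+^2\,\Gamma_t(Y_t)\big]\,dt .$$
The time reversal of $Y$ is a Markov chain with total rate $\beta_s\le D/s$. Hence $M_t$ is dominated by $\Pi$ even *conditionally on $Y_t$*. By (7) with $j=J-1$ and Lemma 3,
$$\sum_{k\ge2}\mathbb ES_k^2\le28(Dh)^{J-1}D(\bar H+2).$$

**Step 4. Deriving the final bound.** Substituting into (5) and using $(K-1)h=2\ell$, we obtain
$$\mathcal H\le\tfrac12(Dh)^2+\big[56(\bar H+2)+28\ell\big](Dh)^J .$$
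Since $\ell\ge1$, Lemma 1 proves the theorem. ∎

### C.2 Proof of Theorem 2

Steps 0 and 2 above hold for every coupling. Consider an auxiliary process that uses the rates (1) while fewer than $J$ jumps have occurred in the current step, and uses $Q$ for the rest of that step.

Before the $J$-th jump, the latest call was made at the current state, so the only error is the time error. By (6), the quantity $\mathcal H$ between $Y$ and the auxiliary process is at most $h^2NW/4$. By Lemma 1, their path laws are within $2h\sqrt{NW}$.

The auxiliary process stays in $\mathcal X$. Along its paths, both its total rate and the total rate of (1) are at most $N/(1-t)$. Drive it and the sampler by a common Poisson clock of this rate, with common random choices. They agree unless the clock rings at least $J+1$ times in some step. This event has probability at most
$$(K-1)\frac{(Nh)^{J+1}}{(J+1)!}\le N\ell(Nh)^J .\qquad∎$$

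### C.3 Proof of Theorem 4

**Step 0. Notation.** We ignore the budget until Step 5. Put $\mathsf{err}_t(x)=\|\hat w_t(x)-w_t(x)\|^2$, which is at most $2N$ on $\mathcal X$. Put
$$\Lambda=G(\delta,1-\delta)\le3\pi\sqrt{NL}+4L\log(1/\delta)\le10\rho .$$
There are at most $\Lambda+1$ checkpoints, and $r_0\le2\delta$.

The logarithmic derivatives of $g(t)$ and of $1-t$ are at most $1/(t(1-t))\le g(t)/(2L)$ in absolute value. Hence both functions vary by a factor of at most $2$ on any interval $[r,s]$ with $G(r,s)\le1$.

The *anchors* of a path on $[r_0,1-\delta]$ are the checkpoints and the jump times of the path. For an anchor $r$, let $r'$ be the next anchor, or $1-\delta$ if there is none. Then $G(r,r')\le1$. Let $x$ be the state at $r$. For $s\in(r,r']$, the sampler makes move $i$ at rate $\tilde w_s(i)^2/(1-s)$, where, entrywise,
$$\tilde w_s=\operatorname{median}\big(e^{-G(r,s)/2}\hat w_r(x),\ \hat w_s(x),\ e^{G(r,s)/2}\hat w_r(x)\big).$$
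Given $V$, these rates are bounded predictable functionals of the path. In Steps 1–3 we evaluate them along $Y$, taken independent of $V$. Let $\Theta=\int_\delta^{1-\delta}\Phi_t(Y_t)\,dt$. By Lemma 2(b), $\mathbb E\Theta\le\delta^5$.

**Step 1. The true posterior nearly stays in its envelope.** Fix an anchor $r$ and $s\in[r,r')$. We suppress the argument $x=Y_r$ and write $G=G(r,s)$. Define, entrywise,
$$\eta=\tfrac12\int_r^sw_t\,(|\xi_t|-g(t))_+\,dt .$$
The Cauchy–Schwarz inequality gives $\|\eta\|^2\le\Theta/4$. Differentiating $w_te^{\pm G(r,t)/2}$ and using $\dot w=w\xi/2$ gives
$$e^{-G/2}w_r-\eta\le w_s\le e^{G/2}(w_r+\eta).\tag{8}$$
Thus $w_s$ is within $2\eta$ of $\operatorname{median}(e^{-G/2}w_r,w_s,e^{G/2}w_r)$. The median is $1$-Lipschitz for the maximum norm of its three arguments. Therefore $|\tilde w_s-w_s|\le|\hat w_s-w_s|+2|\hat w_r-w_r|+2\eta$, and
$$\|\tilde w_s-w_s\|^2\le3\,\mathsf{err}_s(Y_s)+12\,\mathsf{err}_r(Y_r)+3\Theta .$$
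Averaged over $V$, the quantity $\mathcal H$ of Lemma 1 thus satisfies
$$\mathcal H\le3\varepsilon_{\rm Est}^2+24\,\mathcal R+3\delta^4,\qquad \mathcal R=\mathbb E\sum_{\text{anchors }r}\frac{(r'-r)\,\mathsf{err}_r(Y_r)}{1-r}.\tag{9}$$

**Step 2. Bounding the estimation error at the anchors.** Anchors oversample states with a large incoming rate. We show that such states are also left quickly.

Let $\chi_t(x)=\lambda_t(x)+2g(t)\ge1$. The left inequality in (8) gives $\|w_r\|^2\le8\|w_s\|^2+2\Theta$, and so $\lambda_r(x)\le8\lambda_s(x)+2\Theta/\delta$. Add $2g(r)\le4g(s)$, integrate over $s\in[r,r')$, and divide by $\chi_r$. This yields
$$r'-r\le\frac{8}{\chi_r(Y_r)}\int_r^{r'}\big(\lambda_s(Y_s)+g(s)\big)\,ds+\frac{2\Theta}{\delta}(r'-r).$$
Given $V$ and the path up to $r$, the integral has expectation at most $2$, since there is at most one jump in $(r,r']$ and $G(r,r')\le1$. Hence
$$\mathcal R\le16\,\mathbb E\sum_{r}\frac{\mathsf{err}_r(Y_r)}{(1-r)\chi_r(Y_r)}+4N\delta^{-2}\,\mathbb E\Theta .$$
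Jumps into $x$ occur with mean density $p_t(x)\beta_t(x)$. Checkpoints are independent of $Y$ and occur with mean density $g(t)$. So for every $f\ge0$,
$$\mathbb E\sum_rf(r,Y_r)\le\int_\delta^{1-\delta}\mathbb E\big[f(t,Y_t)\,(\beta_t(Y_t)+g(t))\big]\,dt .$$
By Proposition 1, $\beta_t+g(t)\le\chi_t+\Psi_t\le\chi_t(1+\Psi_t)$. Lemma 2(b) now gives
$$\mathcal R\le16\big(\varepsilon_{\rm Est}^2+2N\delta^4\big)+4N\delta^3 .$$

**Step 3. Comparing the paths.** By (9) and Step 2, $\mathcal H\le C(\varepsilon_{\rm Est}^2+\delta^2)$. The sampler starts from $p_0$ instead of $p_{r_0}$, which costs at most $2N\delta$. Apply Lemma 1 given $V$, and then Jensen's inequality. The total variation $\Delta$ between the two joint laws of $V$ and the path satisfies
$$\Delta\le C(\varepsilon_{\rm Est}+N\delta).\tag{10}$$

**Step 4. Counting the checks.** We now work under the law of the sampler. Let $M$ be its number of jumps and $M'$ its number of checks. It makes at most $\Lambda+1+M+M'$ calls.

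Let $\tilde\lambda_s$ be its total jump rate. Let $G_s=G(r,s)\in[0,1]$, where $r$ is the last anchor strictly before $s$. Checks occur with intensity
$$\frac{\|\hat w_r(x)\|^2}{1-s}\big(e^{G_s}-e^{-G_s}\big)\le(e^{2G_s}-1)\tilde\lambda_s\le7G_s\tilde\lambda_s .$$
The integral $\mathcal A=\int G_s\tilde\lambda_s\,ds$ is the compensator of $\sum_{\text{jumps }T}G_T$. This sum is at most $\Lambda$, because its terms are integrals of $g$ over disjoint intervals. Hence $\mathbb EM'\le7\Lambda$.

Apply (3) to the jumps with $f_s=-G_s$. Since $1-e^{-G_s}\ge G_s/2$, we get $\mathbb Ee^{\mathcal A/2}\le e^\Lambda$. Applying (3) to the checks with $f=1$ gives $\mathbb Ee^{M'-13\mathcal A}\le1$. By Markov's inequality, with probability at least $1-2e^{-L}$,
$$M'\le26\Lambda+27L .$$

**Step 5. Counting the jumps and enforcing the budget.** The process $Y$ makes at most $W$ jumps on average. By Proposition 1 and Lemma 2(b), with probability at least $1-\delta^5$,
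$$\int\lambda_t(Y_t)\,dt\le N+\Lambda+\int\Psi_t(Y_t)\,dt\le N+\Lambda+1 .$$
Apply (3) with $f=\theta=\min(1,\sqrt{L/N})$, and use $e^\theta-1\le\theta+\theta^2$. Outside an event of probability $\delta^5+e^{-L}$, the number of jumps of $Y$ is at most
$$(1+\theta)(N+\Lambda+1)+L/\theta\le N+2\rho+2\Lambda+2 .$$
By (10), the same bound holds for $M$, with additional failure probability $\Delta$. Thus, outside an event of probability $\Delta+\delta^5+3\delta^{10}$, the number of calls is at most
$$N+2\rho+29\Lambda+27L+3\le N+300\rho=B,$$
where we used $L\ge23$. Enforcing the budget changes the output only on that event. Therefore
$$\mathrm{TV}(p_1,\hat p)\le N\delta+2\Delta+\delta^5+3\delta^{10}\le C(\epsilon+\varepsilon_{\rm Est}).$$

Finally, $\mathbb E\min(M,B)\le W+B\Delta$. The expected number of calls is thus at most $W+8\Lambda+1+B\Delta$. By (10), together with $\Delta\le1$ and $N^2\delta\le1$, this is at most $W+C\rho+CN\varepsilon_{\rm Est}$. ∎

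## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

**Step 1. A common reduction.** Both constructions use disjoint source and data alphabets. Both have the form $(1-\gamma)\pi_f+\gamma\pi_{\rm bg}$. Here $\pi_f$ is a randomly chosen linear model, and under $\pi_{\rm bg}$ all source and data symbols are independent and uniform on their alphabets.

A state reveals which coordinates have switched to data symbols, so its posterior does not depend on time. Call a state *consistent* if it has positive probability under the path of $\pi_f$. At an inconsistent state, the posterior is that of $\pi_{\rm bg}$. At a consistent state, it tends to that of $\pi_f$ as $\gamma\to0$.

The output law is continuous in $p_0$ and in these posteriors, so we analyze the limit $\gamma\to0$. Say that the sampler *fails* if its output lies outside the support of $X_1$ under $\pi_f$. If the failure probability, averaged over $f$, is at least $\alpha>0$, then some $f$ and some $\gamma>0$ give total variation at least $\alpha/2$.

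Every unswitched coordinate has total rate $1/(1-t)$, and every switched coordinate has rate zero. Hence the switching times are independent uniform variables, independent of $f$. Regard them as balls in the $K+1$ bins $(t_0,t_1],\dots,(t_K,1]$, and condition on them. If the last bin is occupied, a source symbol remains and the sampler fails. Assume from now on that it is empty.

A *batch* is the set of coordinates whose new values are drawn from the same call. These values are drawn independently. In a step with $n_k\ge J$ switches, the last $n_k-J+1$ form one batch. All other nonempty batches are singletons. Call $j\in[D]$ *exposed* if the $j$-th and $(j+1)$-th switches lie in the same batch. There are exactly $Z=\sum_k(n_k-J)_+$ exposed indices.

**Step 2. Proof of (a).** The source is the mask and the data alphabet is $\mathbb F_2^m$. Independently for each layer $c\in[m]$, choose $j_c$ uniformly from $[D]$, and then choose independent uniform vectors $f_c^1,\dots,f_c^D\in\mathbb F_2^{j_c}$. Under $\pi_f$, bit $c$ of $X_1^d$ is $\langle f_c^d,u_c\rangle$, where the messages $u_c\in\mathbb F_2^{j_c}$ are independent and uniform. Revealed symbols never change, so an inconsistent state leads to failure.

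With $\theta=m/D$, some $j_c$ is exposed with probability
$$1-(1-Z/D)^m\ge\frac{\theta Z}{1+\theta Z}.$$
Fix such a layer, write $j=j_c$, and number the coordinates in switching order. With probability at least $\frac14\cdot\frac12$, the vectors $f_c^1,\dots,f_c^j$ form a basis and $f_c^{j+1}\notin\operatorname{span}(f_c^1,\dots,f_c^{j-1})$.

On this event, suppose the state is consistent when the batch containing $j$ and $j+1$ begins. Then bit $c$ of coordinate $j+1$ is drawn uniformly, independently of the rest of the batch. But the first $j$ coordinates allow only one consistent value for this bit. The conditional failure probability is therefore at least $\frac1{16}\cdot\frac{\theta Z}{1+\theta Z}$. Lemma 4 proves (a).

**Step 3. Proof of (b).** The source alphabet is $\{\bar0,\bar1\}$ and the data alphabet is $\{0,1,\star\}$. Choose $2D$ independent uniform vectors $f_0^d,f_1^d\in\mathbb F_2^{D+1}$. Under $\pi_f$, draw $u$ uniformly from $\mathbb F_2^{D+1}$ and set
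$$X_0^d=\overline{\langle f_0^d,u\rangle},\qquad X_1^d=\langle f_1^d,u\rangle .$$
When the set of switched coordinates is $A$, call $f_1^d$ ($d\in A$) and $f_0^d$ ($d\notin A$) the *visible* vectors.

Suppose $Z\ge1$. Let the first batch of size at least two take the switched set from $A$ to $A'$, and pick distinct $d,d'\in A'\setminus A$. Singleton batches preserve consistency, so the state at $A$ is consistent. Let $U$ be the span of the $D$ vectors visible at $A$. Let $U'$ be the span of the $D-1$ vectors visible at $A'$ other than $f_1^d$.

We have $\mathbb P(f_1^{d'}\in U)\le1/2$ and
$$\mathbb P(\dim U'<D-1)\le\sum_{l=0}^{D-2}2^{l-D-1}<\frac14 .$$
If neither event occurs, then $U'\cap U$ is a proper subspace of $U'$, so $|U'\setminus U|\ge2^{D-2}$. Since $f_1^d$ is independent of $(U,U')$, it lies in $U'\setminus U$ with probability at least $\frac14\cdot\frac18$.

In that case coordinate $d$ receives a uniform bit, independently of the rest of the batch. The other coordinates at $A'$ allow at most one consistent value for it. So the state at $A'$ is inconsistent with overall probability at least $1/64$.

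If $A'=[D]$, an inconsistent state is already a failure. Otherwise the next switch is drawn from the background posterior, and it produces a permanent $\star$ with probability $1/3$. The conditional failure probability is thus at least $\frac1{192}\cdot\frac Z{1+Z}$. Lemma 4 with $m=D$ proves (b). ∎

### D.2 Proof of Proposition 2

By padding with constant coordinates, we may take $D=N$. We may also assume $B\le N-1$. Choose a prime $q\in[2N^2,4N^2]$, and use a masked source with data alphabet $\mathbb F_q$.

Draw $k$ uniformly from $\{0,\dots,N-1\}$. Let $\mathcal C$ be a uniformly random coset of a Reed–Solomon code of length $N$ and dimension $k$. Any $k$ coordinates of a uniform word of $\mathcal C$ are independent and uniform. Set
$$p_1=\Big(1-\frac1{2N}\Big)\mathrm{Unif}(\mathcal C)+\frac1{2N}\,\mathrm{Unif}(\mathbb F_q^N).$$

Consider a fixed call with $j$ revealed coordinates. If $j<k$, all masked coordinates have uniform posteriors. If $j>k$, the same holds unless the revealed symbols agree with a word of $\mathcal C$, which has probability at most $1/q$.

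Run the algorithm against the oracle that always returns uniform posteriors for masked coordinates. Its calls and its output are then independent of $(k,\mathcal C)$. The run against the true oracle differs from this one with probability at most $B/N+B/q$. A fixed output lies in $\mathcal C$ with probability at most $1/q$. So the true output lies in $\mathcal C$ with probability at most
$$\frac BN+\frac{B+1}q\le\frac BN+\frac1{2N}.$$
Since $p_1(\mathcal C)\ge1-1/(2N)$, some instance has total variation error at least $1-(B+1)/N$. Hence $B\ge(1-\epsilon)N-1$. ∎
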